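# ESTIMATING FUNCTIONS OF OVERLAPPING SUBSET SUMS FROM FEW SAMPLES

Claude

*Autonomous unpublished manuscript*

## The Minimax Cost of Replacing Conditional Samples by Ordinary Ones, with Estimators for Chi-Squared and other Statistics

Abstract: Many statistics of a distribution are the expected output of an adaptive procedure that samples the distribution conditioned on subsets of its states. We determine how well such statistics can be estimated from $N$ ordinary samples. Suppose that there are $M$ subsets, that each state lies in a bounded number of them, and that the output lies in $[-1,1]$. Suppose also that each subset is sampled at most $k$ times, and on average at most $\kappa\ge1$ times its probability. The procedure is otherwise arbitrary. Then an explicit estimator has root-mean-square error of order at most $(\kappa M/N)\min(1,k/\log M)+\sqrt{\kappa/N}$. For $\kappa\ge2k$ this rate, capped at 1, is optimal in the worst case over procedures. Thus the logarithmic saving in samples known for the entropy requires neither additivity nor symmetry. For an $r\times s$ table with $2\le r\le s$ and row probabilities at least $1/(2r)$, we show that the minimax error for $\chi^2/(r-1)$ has order $\min\{1,\ s/(N\log s)+N^{-1/2}\}$. For arbitrary tables, $O((r+s)/\log(r+s))$ samples estimate to fixed accuracy any fixed continuous expression in row and column averages, and also the weight of a maximum matching.

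## 1. BACKGROUND

An unknown distribution $\mathbf p=(p_i)$ on a finite set of states is sampled $N$ times independently, and we want the value of a function $F(\mathbf p)$. Wolf and Wolpert [1] computed Bayes estimators for several such functions. Their functions are built from subset sums $\rho_u=\sum_{i\in\sigma_u}p_i$, and most of their work goes into terms in which the subsets $\sigma_u$ overlap. The basic example is chi-squared for an $r\times s$ table,

$$\chi^2(\mathbf p)=\sum_{ij}\frac{p_{ij}^2}{p_{i\cdot}\,p_{\cdot j}}-1, \tag{1}$$

in which every row overlaps every column. (Cells of probability zero are omitted from the sum.)

A Bayes estimator is best on average over its prior. This leaves open how many samples are needed for accuracy at every $\mathbf p$ in a class $\mathcal P$. The quantity that answers this is the *minimax error*

$$\inf_G\ \sup_{\mathbf p\in\mathcal P}\ \big(E_{\mathbf p}[(G-F(\mathbf p))^2]\big)^{1/2}, \tag{2}$$

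where $G$ ranges over all estimators that use $N$ samples. Below, "error" means root-mean-square error unless otherwise stated.

For the entropy on $m$ states, a fixed small error requires order $m/\log m$ samples, fewer than one per state [2-4]. The same logarithmic saving is known for other symmetric functions, and for divergences and other sums of separate terms [2, 5-7]. Mutual information is covered, because it is a signed sum of three entropies. These results do not cover Eq. (1), or functions in which subset sums interact along chains of overlaps.

We treat such functions by describing them as procedures. For example, choose a row uniformly, draw a cell from that row, and then draw a cell from the column reached. The probability of ending in the starting row is $(\chi^2+1)/r$. In general we allow any procedure that adaptively draws from $\mathbf p$ conditioned on subsets $\sigma_1,\dots,\sigma_M$ and returns a number in $[-1,1]$. Suppose it draws from $\sigma_u$ at most $k$ times, and on average at most $\kappa\rho_u$ times. A single run by rejection sampling can then cost $\kappa M$ ordinary samples on average.

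Our main result (Thms. 4 and 6) concerns the mean output of such a procedure. If each state lies in a bounded number of subsets and $\kappa\ge2k$, the minimax error in the worst case over procedures has order

$$\min\Big\{1,\ \ \frac{\kappa M}{N}\min\Big(1,\frac{k}{\log M}\Big)+\sqrt{\frac{\kappa}{N}}\Big\}. \tag{3}$$

The upper bound needs only $\kappa\ge1$. The length of the procedure does not appear separately in Eq. (3). The logarithmic saving is eroded only by repeated draws from the same subset, and it is gone once $k$ reaches $\log M$.

From this we obtain the minimax error for chi-squared, when no row is much lighter than average (Thm. 7). We also obtain estimators for a broad class of statistics of arbitrary tables (Thms. 8 and 9). Finally, we close a logarithmic gap left open in [8] for averages adjusted for a discrete covariate (Thm. 10).

Several ingredients come from earlier work. Conditional sampling was introduced in [9, 10] as a stronger form of access to a distribution. The conversion of query algorithms into sampling algorithms was studied for strings in [11]. Answering requests from stored data is familiar in offline evaluation [12], and Chebyshev weights were used for one-step offline evaluation in [13]. Bessel and Laguerre functions were used to extrapolate Poisson counts in [14]. Our variance bound rests on an inequality of Schramm and Steif [15], and our lower bounds use the moment-matching method of [3, 4]. The main new step is to let all poorly sampled subsets share a single extrapolation budget (Thm. 2). Together with Thm. 3, this removes the dependence on the length of the procedure.

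Section 2 derives Eq. (3) and the result for chi-squared. Section 3 extends the results to other statistics. The appendices contain the special-function identities and two supporting theorems.

## 2. CALCULATIONS FOR THE MINIMAX ESTIMATORS

Section 2a defines the functions, and Sec. 2b sets up the notation for the estimator. Section 2c contains intermediate results, Thms. 1-3, which are used in Sec. 2d to prove the upper bound. Sections 2e-g follow the same order for the lower bounds. The final results are in Secs. 2d and 2g.

Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line.

### 2a. THE FORM OF THE FUNCTIONS.

Fix subsets $\sigma_1,\dots,\sigma_M$ of the states, with $M\ge2$. The family has *overlap* $d$ if no state lies in more than $d$ of them.

A *probe* is a randomized procedure that makes a sequence of requests, each chosen in the light of the earlier answers. A request for $\sigma_u$ is answered by a fresh draw from $\mathbf p(\cdot\mid\sigma_u)$. The probe ends by returning $Z\in[-1,1]$. If it requests a subset with $\rho_u=0$, it stops and returns $Z=0$. The function to be estimated is

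$$F(\mathbf p)=E[Z]. \tag{4}$$

Summing over the possible sequences of requests and answers expresses $F$ as a linear combination of terms $\prod_t(p_{i_t}/\rho_{u_t})$. These are multiple overlap terms in the sense of [1].

Let $k_u$ be the number of requests for $\sigma_u$ in a run. The probe has *multiplicity* $k$ if $k_u\le k$ always. A distribution $\mathbf p$ has *load* $\kappa$ for the probe if

$$E[k_u]\le\kappa\rho_u\quad\text{whenever }\rho_u>0. \tag{5}$$

Some such condition is necessary, since otherwise $F$ could depend on a subset too light ever to be sampled.

### 2b. NOTATION.

Draw a Poisson number $N'$ of samples, with mean $N/2$. (The event $N'>N$ is dealt with in Sec. 2d.) Give each subset a *pool* with two compartments. Place each sample in at most one compartment, choosing each compartment of each subset that contains it with probability $1/(2d)$.

By Poisson thinning, the compartment sizes $n'_u,n''_u$ are all independent and Poisson, with means

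$$\lambda_u=N\rho_u/(4d).$$

Write $n_u=n'_u+n''_u$, and let $\mathbf n$ be the list of all compartment sizes. Given $\mathbf n$, the entries of the pools are independent, and those of pool $u$ have distribution $\mathbf p(\cdot\mid\sigma_u)$. With $\tau=4d\kappa/N$, Eq. (5) becomes

$$E[k_u]\le\tau\lambda_u\quad\text{whenever }\lambda_u>0. \tag{6}$$

To *replay* a probe, shuffle each pool uniformly and independently, and answer the $j$th request for $\sigma_u$ with the $j$th entry of pool $u$.

When $N$ is small, most replays fail because a pool runs out. We compensate by giving signed weights to the replays that succeed. Let $L_n$ be the Laguerre polynomial and $J_\nu$ the Bessel function (see App. A). For an integer $j\ge1$ put $\nu=2j+1$ and $\gamma_j=\nu(\nu^2-1)/2$. For $a>0$ and $n=0,1,\dots$ define

$$\omega_j(a,n)=\frac{\gamma_j}{\pi a^2(n+1)}\int_0^\pi L_{n+1}(4a\sin^2\theta)\cos(2\nu\theta)\,d\theta. \tag{7}$$

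### 2c. WEIGHT INTEGRALS AND THE VARIANCE OF A REPLAY.

Theorem 1 shows that $\omega_j$ vanishes on small counts, although its mean is a probability density however small the Poisson rate is.

**Theorem 1.** For every $j\ge1$ the following hold.

(1.1) $\omega_j(a,n)=0$ if $n<2j$.

(1.2) $\int_0^\infty e^{-2a}|\omega_j(a,n)|\,da\le e^{6j}$ for every $n$.

(1.3) If $n$ is Poisson with mean $\lambda>0$, then $a\mapsto E[\omega_j(a,n)]$ is a probability density on $(0,\infty)$, with mean $2j(j+1)/\lambda$.

Proof: The function $L_{n+1}(4a\sin^2\theta)$ is a cosine polynomial of degree $n+1$ in $2\theta$. It is orthogonal to $\cos(2\nu\theta)$ when $n+1<\nu$. This gives (1.1).

For (1.2), split the integral at $a=1/(n+1)$. By Eq. (A.2),

$$e^{-2a}|\omega_j(a,n)|\le\frac{\gamma_j}{(n+1)a^2},$$

so the upper part is at most $\gamma_j$. In the lower part, expand $L_{n+1}$ in powers. The constant and linear terms contribute nothing to Eq. (7). The remaining terms are bounded by

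$$\sum_{l\ge2}\frac{(4a(n+1))^l}{(l!)^2}\le7a^2(n+1)^2.$$

Hence $|\omega_j|\le7\gamma_j(n+1)$ there, and the lower part is at most $7\gamma_j$. Finally $8\gamma_j\le96j^3\le e^{6j}$.

For (1.3), Eqs. (A.5), (A.1) and (A.3) give

$$E[\omega_j(a,n)]=\frac{\gamma_j\,J_\nu(2\sqrt{a\lambda})^2}{\lambda a^2}\ge0.$$

Substitute $x=2\sqrt{a\lambda}$ and use Eq. (A.4). The total mass is $8\gamma_j\int_0^\infty J_\nu^2x^{-3}dx=1$. The mean is $(2\gamma_j/\lambda)\int_0^\infty J_\nu^2x^{-1}dx=\gamma_j/(\nu\lambda)=2j(j+1)/\lambda$. QED.

Now fix request numbers $\mathbf k=(k_u)$. Call pool $u$ *short* if $n'_u<2k_u$, and let $U$ be the set of short pools. Define the budget $B=(\log M)/16$ and the weight

$$W(\mathbf k,\mathbf n)=\int\prod_{u\in U}\omega_{k_u}(a_u,n''_u)\,da_u. \tag{8}$$

The integral is over all $a_u>0$ with $\sum_{u\in U}(a_u+3k_u)\le B$. When $U$ is empty, $W=1$.

**Theorem 2.** The weight has the following properties.

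(2.1) $W=0$ unless $k_u\le n_u/2$ for all $u$.

(2.2) $|W|\le M^{1/8}$.

(2.3) If all $k_u\le k$, and $\lambda_u>0$ whenever $k_u>0$, then the average over $\mathbf n$ satisfies

$$0\le1-E[W]\le\min\Big(1,\frac{80k}{\log M}\Big)\sum_{u:\,k_u>0}\frac{2k_u}{\lambda_u}.$$

Proof: If $n_u<2k_u$, then pool $u$ is short and $n''_u<2k_u$. So (2.1) follows from (1.1).

On the region of integration,

$$1\le e^{2B}\prod_{u\in U}e^{-2a_u-6k_u}.$$

Insert this in Eq. (8), take absolute values, extend each integral to $(0,\infty)$, and apply (1.2). The result is $|W|\le e^{2B}=M^{1/8}$.

For (2.3), let the $a_u$ be independent of each other and of the $n'_u$, with the densities in (1.3). Give pool $u$ the cost $X_u=a_u+3k_u$ if it is short, and $X_u=0$ otherwise. Average Eq. (8) first over the $n''_u$ and then over the $n'_u$. Fubini's theorem applies by (1.2), and gives

$$E[W]=P\Big(\sum_uX_u\le B\Big).$$

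Hence $0\le1-E[W]\le\sum_uE[\min(1,X_u/B)]$. By Eq. (A.6),

$$P(u\text{ is short})\le E\Big[\frac{2k_u}{n'_u+1}\Big]\le\frac{2k_u}{\lambda_u}.$$

Together with (1.3), this gives $E[X_u]\le(4k_u^2+6k_u^2)/\lambda_u$. Therefore

$$E[\min(1,X_u/B)]\le\frac{2k_u}{\lambda_u}\min\Big(1,\frac{5k}{B}\Big).$$

Sum over $u$. QED.

Different replays reuse the same data, so their outputs are correlated. Theorem 3 bounds this correlation for probes of any length.

**Theorem 3.** Fix $\mathbf n$. Consider a probe with any bounded real output $Y$. Suppose that $k_u\le n_u/2$ always and that $E[k_u]\le\delta n_u$, for all $u$. Then its replay satisfies

$$\mathrm{Var}\big(E[Y\mid\text{pools}]\big)\le6\delta\,E[Y^2].$$

Proof: Pools with $n_u\le1$ are never read and may be ignored. Carry out the replay in two stages. First choose a set $T$ of positions, consisting of a uniformly random subset of size $\lfloor n_u/2\rfloor$ in each pool. Then shuffle these subsets and run the probe on them.

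Let $g$ be the expected output given $T$ and the entries in $T$. It is the same function for every $T$, and it is symmetric within each pool. Write its Hoeffding decomposition as $g=\sum_{S\subseteq T}g_S$ (see App. B), and put $v_l=\sum_{S\subseteq T,\,|S|=l}E[g_S^2]$. The number $v_l$ does not depend on $T$.

By symmetry, a given position of $T$ in pool $u$ is read with probability $E[k_u]/\lfloor n_u/2\rfloor\le3\delta$. Theorem B.1 therefore gives $v_l\le3\delta l\,E[Y^2]$ for $l\ge1$.

Again by symmetry, $g_S$ is the same function of the entries in $S$ for every $T$ containing $S$. Averaging over $T$ gives

$$E[Y\mid\text{pools}]=\sum_SP(S\subseteq T)\,g_S.$$

The terms are orthogonal, and $P(S\subseteq T)\le2^{-|S|}$. So the variance is

$$\sum_{S\ne\emptyset}P(S\subseteq T)^2E[g_S^2]\ \le\ \sum_{l\ge1}2^{-l}v_l\ \le\ 6\delta\,E[Y^2].$$

QED.

### 2d. THE ESTIMATOR FOR AN ARBITRARY PROBE.

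Replay the probe, stopping with $Y=0$ just before any request that would make $k_u>n_u/2$. If the probe finishes, put $Y=Z\,W(\mathbf k,\mathbf n)$. Define

$$G_0=E[Y\mid\mathbf n,\text{ pools}], \tag{9}$$

where the average is over the shuffles and the probe's own randomness. The estimator $G$ is $G_0$ clipped to $[-1,1]$ if $N'\le N$, and is 0 otherwise. It uses at most $N$ samples, and it requires no knowledge of $k$ or $\kappa$.

**Theorem 4.** Consider any probe of multiplicity $k\ge1$ on $M\ge2$ subsets with overlap $d$. If $\mathbf p$ has load $\kappa\ge1$, then for every $N\ge1$

$$\big(E[(G-F(\mathbf p))^2]\big)^{1/2}\le C\min\Big\{1,\ \frac{d\kappa M}{N}\min\Big(1,\frac k{\log M}\Big)+\sqrt{\frac{d\kappa}N}\Big\}.$$

Proof: Clipping cannot increase the error, and it keeps the error at most 2. By Chebyshev's inequality, the event $N'>N$ adds at most $2/N$ to the mean-squared error. So it suffices to study $G_0$.

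Given $\mathbf n$, a replay behaves as a true run until it is stopped. By (2.1), a true run that would have been stopped has weight zero. Thus, given $\mathbf n$, the variable $Y$ is distributed as $Z\,W(\mathbf k,\mathbf n)$, where $(Z,\mathbf k)$ comes from a true run independent of $\mathbf n$. Runs that request a subset of probability zero have $Z=0$. Accordingly, all sums below are over the $u$ with $\lambda_u>0$.

*The bias.* By (2.3) and Eq. (6),

$$|E[G_0]-F|\le2\tau M\min(1,80k/\log M). \tag{10}$$

*The variance due to the counts.* Put $\xi_u=2\tau\lambda_u/(n'_u+1)$. Given $\mathbf n$, Markov's inequality shows that the true run makes pool $u$ short with probability at most $\xi_u$. By Eq. (A.6), $E[\xi_u]\le2\tau$ and $E[\xi_u^2]\le8\tau^2$.

Replace $(n'_u,n''_u)$ by an independent copy, and let $\tilde\xi_u$ be the new value of $\xi_u$. The weight is unchanged unless pool $u$ is short before or after the replacement. Hence $E[Y\mid\mathbf n]$ changes by at most $2M^{1/8}(\xi_u+\tilde\xi_u)$. The Efron-Stein inequality (App. B) gives

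$$\mathrm{Var}(E[G_0\mid\mathbf n])\le64\,\tau^2M^{5/4}. \tag{11}$$

Also, $|Y|\le1$ unless some pool is short, so

$$E[Y^2]\le1+2\tau M^{5/4}. \tag{12}$$

*The variance given the counts.* Call pool $u$ *deficient* if $n_u<\lambda_u$. Put $\zeta_u=\lambda_u$ in that case, and $\zeta_u=0$ otherwise. Since $n_u$ has mean $2\lambda_u$, Eq. (A.6) gives $E[\zeta_u^4]\le\lambda_u^4e^{-\lambda_u/4}\le C$. Thus $\max_u\zeta_u$ has $L^2$ norm at most $CM^{1/4}$, and $\sum_u\zeta_u$ has $L^2$ norm at most $CM$. Consequently

$$E\Big[(1+\max_u\zeta_u)\sum_u\zeta_u\Big]\le CM^{5/4}. \tag{13}$$

Fix $\mathbf n$ and write $Y=Y_0+Y_1$, where $Y_0=Y$ if no deficient pool is read and $Y_0=0$ otherwise.

The variable $Y_0$ is the output of a probe that stops before reading any deficient pool. So Thm. 3 applies to it with $\delta=\tau$.

For $Y_1$, note that empty pools are never read, and that $\lambda_u\le(1+\zeta_u)n_u$ for the others. So Thm. 3 applies with $\delta=\tau(1+\max_u\zeta_u)$. Moreover, Eq. (6) gives $E[Y_1^2\mid\mathbf n]\le M^{1/4}\tau\sum_u\zeta_u$.

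The variance of a sum of two terms is at most twice the sum of their variances. Using Eqs. (12) and (13), we find

$$E[\mathrm{Var}(G_0\mid\mathbf n)]\le12\tau+C\tau^2M^{3/2}. \tag{14}$$

Add the square of Eq. (10) to Eqs. (11) and (14). Since $M^{3/2}\le CM^2\min(1,k/\log M)^2$, the theorem follows. QED.

The estimator can be evaluated by simulation. Each $\omega_j(a,n)$ is a polynomial in $a$, so Eq. (8) is a finite sum of Dirichlet integrals of the kind evaluated by convolution in [1]. By (2.2), an average of $\lceil NM^{1/4}\rceil$ replays approximates $G_0$ with error at most $N^{-1/2}$.

Theorem 4 also bounds Bayesian error bars. For any prior supported on distributions of load $\kappa$, the Bayes estimator does at least as well on average as $G$. Hence the expected posterior variance of $F$ is at most the square of the bound in Thm. 4.

### 2e. NOTATION FOR THE LOWER BOUNDS.

We construct two priors, indexed by $h=\pm1$, that the data cannot tell apart. Fix integers $k\ge1$ and $m\ge2$, and put

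$$D=k+\lceil2\log m\rceil,\qquad\Lambda=D/15,\qquad\alpha=e^{-15}\Lambda k^2/D^2.$$

Then $\alpha$ has order $k\min(1,k/\log m)$. Theorem C.1 supplies a signed measure $\mu$ on $[\alpha,\Lambda]$ with

$$\int\sqrt{\lambda/\alpha}\;d|\mu|\le1,\qquad\int d\mu\ge0.9,\qquad\int\lambda^jd\mu=0\quad(k\le j\le D). \tag{15}$$

In particular, $|\mu|$ has mass at most 1, and it gives mass at most 0.1 to $\{\lambda>100\alpha\}$. The positive part of $\mu$ has mass at least 0.9, and the negative part has mass at most 0.05.

A *box* has an intensity $\lambda$, a type $t=\pm1$, and a shape, drawn as follows.

- The intensity has distribution $(\alpha/\lambda)\,d|\mu|$ on $[\alpha,\Lambda]$, with the remaining probability at 0.
- The type is $h$ times the sign of $d\mu/d|\mu|$ at $\lambda$. If $\lambda=0$, the type is immaterial.
- The shape is a distribution on a finite set of marks. It is drawn from a law that depends only on $t$.

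Under either prior, $E[\lambda]\le\alpha$, $E[\lambda^2]\le\alpha\Lambda$ and $hE[t\lambda]\ge0.9\alpha$.

Let $Q_t^n$ be the joint law of $n$ marks drawn independently from a random shape of type $t$. We require that

$$Q_+^n=Q_-^n\quad\text{for }n\le k. \tag{16}$$

Take $m$ independent boxes, occupying disjoint sets of states, and spread each box's intensity according to its shape. Add further states with fixed intensities totaling at least $100N$. Normalizing all the intensities gives a random distribution $\mathbf p$.

### 2f. INDISTINGUISHABLE PRIORS.

**Theorem 5.** In the setting of Sec. 2e the following hold.

(5.1) Let $X_j$ be a function of box $j$ with $|X_j|\le\lambda_j$. Then $\sum_jX_j$ is within $m\alpha/100$ of its mean, except with probability at most $C(\log m)^2/m$.

(5.2) Let $F_0$ and $\Delta>0$ be constants. Suppose that under each prior $h$, with probability at least 0.9, we have $\mathbf p\in\mathcal P$ and $h(F(\mathbf p)-F_0)\ge\Delta$. Then the minimax error on $\mathcal P$ is at least $\Delta/10$.

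Proof: The sum in (5.1) has variance at most $m\alpha\Lambda$, and $\Lambda/\alpha\le C(\log m)^2$. Apply Chebyshev's inequality.

For (5.2), suppose that we observe a Poisson process with the given intensities. By Eq. (16), the two laws of the contents of one box differ by

$$\sum_{n>k}\Big(\alpha\int\frac{e^{-\lambda}\lambda^{n-1}}{n!}\,d\mu\Big)(Q_+^n-Q_-^n).$$

Expand $e^{-\lambda}$ in its power series. Every power of $\lambda$ that occurs is at least $k$, and by Eq. (15) those up to $D$ integrate to zero. Collecting the terms in $\lambda^{j-1}$ bounds the total variation distance by

$$\sum_{j\ge D+2}\frac{\alpha\Lambda^{j-1}2^j}{j!}\le\sum_{j\ge D+2}\Big(\frac{2e\Lambda}{j}\Big)^j\le\sum_{j\ge D+2}e^{-j}\le m^{-2}.$$

For the whole process, the distance is therefore at most $1/m\le1/2$.

The process has at least $N$ points except with probability at most 0.02. Taken in random order, they are independent samples of $\mathbf p$. Suppose some estimator had error at most $\Delta/10$ throughout $\mathcal P$. Comparing it with $F_0$ would then identify $h$, with failure probability at most $0.1+0.02+0.01$ under each prior. This forces a distance of at least 0.74, a contradiction. QED.

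### 2g. MINIMAX ERRORS FOR PROBES AND FOR CHI-SQUARED.

1) General probes.

**Theorem 6.** Let $M\ge2$, $k\ge1$, $\kappa\ge2k$ and $N\ge1$. There is a probe of multiplicity $k$, on $M$ subsets with overlap 2, whose minimax error over distributions of load $\kappa$ is at least $c$ times Eq. (3).

Proof: It suffices to give one probe for each of the two terms.

For the square-root term, use three states, of which two form $\sigma_1$. The other subsets are empty. Give the two states the probabilities $(1\pm h\Delta)/(2\kappa)$, with $\Delta\le1/2$. The probe requests $\sigma_1$ once and returns $\pm1$ according to the answer. Then $F=h\Delta$, and the load is $\kappa$. The Kullback-Leibler divergence between the two laws of the sample is at most $3N\Delta^2/\kappa$. With $\Delta=c\min(1,\sqrt{\kappa/N})$, Pinsker's inequality shows that $h$ cannot be identified reliably, so the minimax error is at least $c\Delta$.

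This already proves the theorem for bounded $M$. So let $M$ be large, and put $m=M-1$.

Let $\mathbb F$ be a finite field with at least $(k+1)^2$ elements. The marks are the points of $\mathbb F^2$, and a shape is the uniform distribution on the graph of a polynomial. For $t=+1$ the polynomial is uniformly random of degree less than $k$. For $t=-1$ add $x^k$ to such a polynomial. In both cases the values at any $k$ distinct points are independent and uniform, so Eq. (16) holds.

Add a state $*$ of intensity $100N$ and a state $\circ$ of intensity $b=200Nk/\kappa$. The subsets are the $m$ boxes and the set $\sigma_M$ of all states other than $*$.

The probe first requests $\sigma_M$. If it receives $\circ$, it returns 0. Otherwise it has a point in some box, and it requests that box $k$ more times. If two of the $k+1$ abscissae coincide, it returns 0. If they are distinct, it returns $+1$ when the points lie on a polynomial of degree less than $k$, and $-1$ otherwise. The abscissae are distinct with a fixed probability $\beta\ge1/2$. Hence

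$$F=\beta\,\frac{\sum_jt_j\lambda_j}{b+\sum_j\lambda_j}.$$

Since $\kappa\ge2k$, we have $\rho_M\ge b/(b+100N)\ge k/\kappa$. The set $\sigma_M$ is requested once, and box $j$ is requested $k\rho_j/\rho_M$ times on average. So the load is $\kappa$.

By (5.1), with probability at least 0.9 we have $h\sum_jt_j\lambda_j\ge0.8m\alpha$ and $\sum_j\lambda_j\le2m\alpha$. In that case

$$hF\ge c\min\Big(1,\frac{m\alpha}b\Big)\ge c\min\Big\{1,\ \frac{\kappa M}N\min\Big(1,\frac k{\log M}\Big)\Big\}.$$

Apply (5.2). QED.

2) Chi-squared. For $r\le s$, the normalized statistic $V^2=\chi^2/(r-1)$ lies in $[0,1]$. It is the square of Cramér's coefficient. A condition on the marginals is needed to estimate it, because an isolated cell adds 1 to $\chi^2$ however small its probability is. We restrict only the rows.

**Theorem 7.** Let $2\le r\le s$ and $N\ge1$. On the class of $r\times s$ tables with all $p_{i\cdot}\ge1/(2r)$, the minimax error for $V^2$ lies between $c$ and $C$ times

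$$\min\Big\{1,\ \frac{s}{N\log s}+\frac1{\sqrt N}\Big\}.$$

Proof: For the upper bound, take the rows and columns as subsets, so that $M=r+s$ and $d=2$. The probe described in Sec. 1 has multiplicity 1 and mean $F=(\chi^2+1)/r$. It requests row $i$ with probability $1/r\le2p_{i\cdot}$. It requests column $j$ with probability $\sum_ip_{ij}/(rp_{i\cdot})\le2p_{\cdot j}$. So the load is 2. Apply Thm. 4 and use $V^2=(rF-1)/(r-1)$.

For the term $N^{-1/2}$ of the lower bound, take $p_{ij}=z\delta_{ij}/r+(1-z)/r^2$ on the first $r$ columns. Then $V^2=z^2$. A sample from this table can be generated from a Bernoulli($z$) variable, so $z=1/2$ and $z=1/2+cN^{-1/2}$ cannot be reliably distinguished. This also settles the case of bounded $s$.

For large $s$, use Sec. 2e with $k=1$ and $m=s-1$. Each box is a column, and its marks are the rows. A shape of type $+1$ is concentrated on one uniformly random row. A shape of type $-1$ is uniform over the rows. Then Eq. (16) holds. Put

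$$w=m\alpha/r\ge\alpha/2,\qquad b=\max(10^6w,\ 100N/r),$$

and give each cell of the remaining column the intensity $b$.

Let $x_i$ be the intensity that row $i$ receives from boxes of type $+1$. Let $y$ be the intensity that each row receives from boxes of type $-1$. The contribution of row $i$ to $\chi^2+1$ is $(x_i+(b+y)/r)/(b+y+x_i)$. Therefore

$$V^2=\frac1r\sum_i\frac{x_i}{b+y+x_i}.$$

Each use of (5.1) below fails with a probability that tends to zero as $s$ grows, uniformly in $r$ and $N$. First, (5.1) gives $\sum_j\lambda_j\le2rw$. Hence $y\le2w$, and every row has probability at least $1/(2r)$.

For $h=-1$, (5.1) gives $\frac1r\sum_ix_i\le0.1w$. So $V^2\le0.1w/b$.

For $h=+1$, let $\tilde x_i$ be the part of $x_i$ that comes from boxes with $\lambda\le100\alpha$. Its mean is between $0.8w$ and $w$, so (5.1) gives $0.7w\le\frac1r\sum_i\tilde x_i\le2w$. Also

$$E[\tilde x_i^2]\le w^2+100\alpha w\le201w^2,$$

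so $\frac1r\sum_i\tilde x_i^2\le20100w^2$ with probability at least 0.99. On these events,

$$V^2\ge\frac1r\sum_i\Big(\frac{\tilde x_i}b-\frac{\tilde x_i(y+\tilde x_i)}{b^2}\Big)\ge\frac wb\Big(0.7-20104\,\frac wb\Big)\ge0.6\,\frac wb.$$

Apply (5.2) with $F_0=0.35w/b$ and $\Delta=0.25w/b$. Since $rw=m\alpha$ has order $s/\log s$, the ratio $w/b$ has order $\min(1,s/(N\log s))$. QED.

Thus, for an $s\times s$ table in this class, $V^2$ can be estimated to fixed accuracy from a sample in which almost every row and column is empty.

## 3. EXTENSION OF THE CLASS OF ESTIMABLE FUNCTIONS

Theorem 4 also applies to functions that probes can approximate. For tables this gives a large class, with no condition on the marginals.

Write $p(j|i)=p_{ij}/p_{i\cdot}$ and $p(i|j)=p_{ij}/p_{\cdot j}$. An *expression* is a function on the cells of positive probability. It is built from these two functions and constants by finitely many operations of the following kinds:

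- Apply a fixed continuous function, cell by cell, to earlier expressions.
- Replace $f$ by its row average $\sum_{j'}p(j'|i)f(i,j')$.
- Replace $f$ by its column average $\sum_{i'}p(i'|j)f(i',j)$.

The same expression applies to tables of every size.

**Theorem 8.** For every expression $f$ and every $\varepsilon>0$ there is a constant $C(f,\varepsilon)$ with the following property. For all $r\times s$ tables, $\sum_{ij}p_{ij}f(i,j)$ can be estimated with error at most $\varepsilon$ from $C(f,\varepsilon)(r+s)/\log(r+s)$ samples.

Proof: By induction, every expression is bounded by a constant that does not depend on the table. We claim that $f(i,j)$ can be estimated to any prescribed mean absolute error, uniformly in the table and the cell, by a fixed finite tree of requests. The root of the tree is the cell $(i,j)$. Each other node is drawn from its parent's row or from its parent's column, as specified in advance.

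For $p(j|i)$ and $p(i|j)$, use the frequency with which repeated draws return the root. For a continuous function of earlier expressions, estimate the arguments, clip them to their ranges, and use uniform continuity. For a row or column average, draw many cells from that row or column, estimate the earlier expression at each, and average. This proves the claim.

Take as subsets the rows, the columns and the whole table, so that $d=3$. Draw the root from the whole table. Resampling within a row or a column preserves $\mathbf p$, so every node has distribution $\mathbf p$. A tree with $q$ nodes therefore has multiplicity $q$ and load $q$, for every table. Choose a tree with mean absolute error at most $\varepsilon/2$, rescale its output to $[-1,1]$, and apply Thm. 4. QED.

Expressions can approximate quantities defined by global optimization. Let $\mathrm{Match}(\mathbf p)$ be the largest total probability of a set of cells with no two in the same row or column. When rows and columns are two classifications, this is their agreement under the best one-to-one correspondence of labels.

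**Theorem 9.** For every $\varepsilon>0$ and all $r\times s$ tables, $\mathrm{Match}(\mathbf p)$ can be estimated with error at most $\varepsilon$ from $C(\varepsilon)(r+s)/\log(r+s)$ samples. For sufficiently small fixed $\varepsilon$ and $r=2s$, this order is necessary.

Proof: Discard rows and columns of probability zero. By linear programming duality for bipartite matching,

$$\mathrm{Match}(\mathbf p)=\min_{X,Y\ge0}\Big[\sum_iX_i+\sum_jY_j+\sum_{ij}(p_{ij}-X_i-Y_j)_+\Big].$$

We may write $X_i=p_{i\cdot}x_i$ and $Y_j=p_{\cdot j}y_j$ with $x_i,y_j\in[0,1]$. For $0<\eta<1$, restricting them to $[\eta,1]$ raises the minimum by at most $2\eta$.

Let $\psi$ be a convex $C^1$ function that vanishes on $(-\infty,0]$, has $0\le\psi'\le1$, and is within $\eta$ of the positive part. Then $\mathrm{Match}(\mathbf p)$ is within $3\eta$ of the minimum, over $x_i,y_j\in[\eta,1]$, of the convex function

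$$\Phi(x,y)=\sum_{ij}p_{ij}\,\phi\big(x_i,y_j,p(j|i),p(i|j)\big),\qquad\phi(x,y,a,b)=x+y+\psi\Big(1-\frac xa-\frac yb\Big).$$

The $\psi$ term vanishes unless $a,b>\eta$. So $\phi$, $\partial_x\phi$ and $\partial_y\phi$ extend continuously to $a,b\in[0,1]$, and the two derivatives are bounded by $1/\eta$.

Use the squared norm $\sum_ip_{i\cdot}x_i^2+\sum_jp_{\cdot j}y_j^2$. In this norm the gradient of $\Phi$ consists of the row average of $\partial_x\phi$ and the column average of $\partial_y\phi$. Its length is at most $\sqrt2/\eta$. The feasible set has diameter at most $\sqrt2$, and projection onto it is coordinatewise clipping.

For a convex function with gradient bound $L$ on a set of diameter $R$, the average of $T$ projected gradient iterates with step $R/(L\sqrt T)$ has value within $RL/\sqrt T$ of the minimum [16, Thm. 3.2]. Start from $x=y=1$ and take $T=\lceil4\eta^{-4}\rceil$. Every iterate is an expression, and so is $\phi$ evaluated at their average. Thus $\mathrm{Match}(\mathbf p)$ is within $4\eta$ of $\sum_{ij}p_{ij}f(i,j)$, for an expression $f$ that depends only on $\eta$. Take $\eta=\min(1,\varepsilon)/8$ and apply Thm. 8 with error $\varepsilon/2$.

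For the lower bound, let $P$ and $Q$ be distributions on $s$ points. Put $p_{2j-1,j}=P_j/2$ and $p_{2j,j}=Q_j/2$. Then

$$\mathrm{Match}(\mathbf p)=\tfrac12+\tfrac14\|P-Q\|_1.$$

Estimating $\|P-Q\|_1$ to a sufficiently small constant error requires order $s/\log s$ samples [2, 5]. QED.

Our last example is an adjusted average. A state is a triple $(x,a,y)$ consisting of a covariate with $K\ge2$ values, a binary treatment and a binary outcome. The function is

$$A(\mathbf p)=\sum_xp(x)\,p(y=1\mid x,a=1).$$

Assume that $\eta\le p(a=1\mid x)\le1-\eta$ for a fixed $\eta\in(0,1/2)$. Zeng, Balakrishnan, Han and Kennedy [8, Thms. 1 and 2] obtained an error of order $K/N+N^{-1/2}$. For $K=O(N\log N)$ they proved a lower bound of order $K/(N\log N)+N^{-1/2}$, and they left open whether it can be attained.

**Theorem 10.** For $N\ge2$, the minimax error for $A(\mathbf p)$ on this class is at most $C(\eta)\big(K/(N\log N)+N^{-1/2}\big)$.

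Proof: Take as subsets the whole space and, for each $x$, the treated states with covariate $x$. The probe draws $x$ from the whole space, requests the treated subset for $x$, and returns the outcome. Here $M=K+1$, $d=2$, $k=1$ and $\kappa=1/\eta$. Theorem 4 gives an error of order $K/(N\log K)+N^{-1/2}$. If $K\ge\sqrt N$, then $\log K\ge\frac12\log N$. Otherwise the first term is $O(N^{-1/2})$. QED.

These results have three limits. Theorem 6 is a worst-case statement, and particular probes can be much easier to estimate. The dependence of Thm. 4 on the overlap $d$ is not claimed to be optimal. The constants in Thms. 8 and 9 can grow very rapidly as $\varepsilon$ decreases.

## APPENDICES

### A. LAGUERRE, BESSEL AND POISSON IDENTITIES

The Laguerre polynomial is $L_n(x)=\sum_l\binom nl(-x)^l/l!$. Let $n$ be Poisson with mean $\lambda>0$, and let $x\ge0$. From [17, Eqs. (5.1.16) and (7.21.3)],

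$$E[L_n(x)]=J_0(2\sqrt{x\lambda}), \tag{A.1}$$

$$|L_n(x)|\le e^{x/2}. \tag{A.2}$$

For an integer $\nu\ge2$, Neumann's addition theorem and the Weber-Schafheitlin integral [18, Secs. 11.2 and 13.41] give

$$J_\nu(z)^2=\frac1\pi\int_0^\pi J_0(2z\sin\theta)\cos(2\nu\theta)\,d\theta, \tag{A.3}$$

$$\int_0^\infty\frac{J_\nu(x)^2}{x}\,dx=\frac1{2\nu},\qquad\int_0^\infty\frac{J_\nu(x)^2}{x^3}\,dx=\frac1{4\nu(\nu^2-1)}. \tag{A.4}$$

Shifting the index of summation shows that, for bounded $g$ with $g(0)=0$,

$$E\Big[\frac{g(n+1)}{n+1}\Big]=\frac{E[g(n)]}{\lambda}. \tag{A.5}$$

The same shift, together with $n+2\le2(n+1)$, gives the first two bounds below. The third is Chernoff's bound.

$$E\Big[\frac1{n+1}\Big]\le\frac1\lambda,\qquad E\Big[\frac1{(n+1)^2}\Big]\le\frac2{\lambda^2},\qquad P(n\le\lambda/2)\le e^{-\lambda/8}. \tag{A.6}$$

### B. FUNCTIONS OF INDEPENDENT VARIABLES

A bounded function $g$ of finitely many independent variables has a unique *Hoeffding decomposition* $g=\sum_Sg_S$. The term $g_S$ depends only on the variables in $S$, and it has mean zero in each of them. The terms are orthogonal.

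The Efron-Stein inequality states that $\mathrm{Var}(g)\le\frac12\sum_iE[(g-g^{(i)})^2]$. Here $g^{(i)}$ is $g$ with variable $i$ replaced by an independent copy. See [19] for both facts.

The next theorem is the revealment inequality of Schramm and Steif [15]. We give their argument in the form needed here, with general finite-valued variables and a random output.

**Theorem B.1.** A randomized procedure adaptively reads some of a finite list of independent finite-valued variables, and it returns a bounded $Y$. Suppose that each variable is read with probability at most $\delta$. Let $g$ be the expectation of $Y$ given all the variables. Then for $l\ge1$

$$\sum_{|S|=l}E[g_S^2]\le l\delta\,E[Y^2].$$

Proof: Put $\varphi=\sum_{|S|=l}g_S$. Let $\mathcal H$ record the procedure's own randomness and the values that it reads. Let $R$ be the set of variables read.

Given $\mathcal H$, the unread variables are independent and have their original distributions. A term of $\varphi$ with $S\cap R\ne\emptyset$ depends on fewer than $l$ unread variables. It is therefore conditionally orthogonal to every term with $S\cap R=\emptyset$. Hence

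$$\mathrm{Var}(\varphi\mid\mathcal H)\ge\sum_{|S|=l,\ S\cap R=\emptyset}E[g_S^2].$$

Taking expectations and subtracting from $E[\varphi^2]$ gives

$$E\big[E[\varphi\mid\mathcal H]^2\big]\le\sum_{|S|=l}P(S\cap R\ne\emptyset)\,E[g_S^2]\le l\delta\,E[\varphi^2].$$

Since $Y$ is determined by $\mathcal H$, we have

$$E[\varphi^2]=E[g\varphi]=E[Y\varphi]=E\big[Y\,E[\varphi\mid\mathcal H]\big].$$

Now apply the Cauchy-Schwarz inequality. QED.

### C. EXISTENCE OF THE MOMENT-MATCHING MEASURE

**Theorem C.1.** Let $1\le k\le D$ be integers, let $\Lambda>0$, and put $\alpha=e^{-15}\Lambda k^2/D^2$. Then a signed measure on $[\alpha,\Lambda]$ satisfying Eq. (15) exists.

Proof: By scaling, take $\Lambda=1$. Give the continuous functions on $[\alpha,1]$ the norm $\|f\|=\sup_\lambda|f(\lambda)|\sqrt{\alpha/\lambda}$. By the Hahn-Banach and Riesz theorems, it suffices to show that $\|1-P\|\ge0.9$ for every $P$ in the span of $\lambda^k,\dots,\lambda^D$.

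Suppose instead that $\|1-P\|<0.9$. Then $P(\alpha)>0.1$ and $\|P\|\le2$. The polynomial $Q(\lambda)=\alpha P(\lambda)^2/\lambda$ has degree less than $2D$ and vanishes to order at least $k$ at 0. It satisfies $|Q|\le4$ on $[\alpha,1]$, and $Q(\alpha)>0.01$.

Put $R=k^2/D^2$, and let $z$ be complex with $|z|=R$. The affine map

$$z\mapsto1+\frac{2(\alpha-z)}{1-\alpha}$$

takes $[\alpha,1]$ onto $[-1,1]$. Write its value at $z$ as $\cosh2y$. Then $|\sinh y|^2=|\alpha-z|/(1-\alpha)\le4R$, and so $|\mathrm{Re}\,y|\le2\sqrt R$.

By Bernstein's growth inequality, a polynomial of degree $n$ bounded by 1 on $[-1,1]$ has modulus at most $e^{2n|\mathrm{Re}\,y|}$ at $\cosh2y$. Hence $|Q(z)|\le4e^{8D\sqrt R}=4e^{8k}$ on the circle $|z|=R$. The maximum principle applied to $Q(z)/z^k$ now gives

$$Q(\alpha)\le4e^{8k}(\alpha/R)^k=4e^{-7k}<0.01,$$

a contradiction. QED.
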